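\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,hyperref,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\trel}{t_{\mathsf{rel}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Mirror Mean-Field Analysis of the Gibbs Sampler\\ for Latent Dirichlet Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The collapsed Gibbs sampler is the standard Markov chain for fitting latent Dirichlet allocation (LDA). With unknown topics, Jonasson bounded its mixing time for two documents, two words and two topics, and predicted a similar bound whenever every word is frequent in every document. We show that the answer depends on the number $K$ of topics. Fix the numbers $D$ of documents and $V$ of distinct words, and let the number $n$ of tokens grow. Viewing topics as the particles of a mirror mean-field system, we prove a mirror Poincar\'e inequality whose constant is independent of $n$. For $K\ge 6DV$ and log-concave priors this confirms the prediction, with relaxation time $\Theta(n^2)$. For all corpora and all symmetric Dirichlet priors, mixing is polynomial once $K>\min\{DV,\binom{m}{\lfloor m/2\rfloor}\}$, where $m=\min\{D,V\}$. This threshold is optimal up to a factor $O(\log^2 (DV))$: below it, mixing can be exponentially slow even modulo relabeling. In particular, the prediction fails for two topics.
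\end{abstract}

\section{Introduction}

This paper concerns sampling from the posterior of latent Dirichlet allocation \cite{BNJ}. A corpus has $D$ documents over a vocabulary of $V$ words, and $n$ tokens in total. Token $j$ lies in document $d_j$, is an occurrence of word $v_j$, and carries an unobserved topic $z_j\in[K]$. Let $n_{dvk}$ count the tokens with $(d_j,v_j,z_j)=(d,v,k)$, and let a dot denote summation over an index. For Dirichlet parameters $\alpha,\eta>0$, the posterior of $z\in[K]^n$ is
\begin{equation}\label{eq:post}
\pi(z)\propto\prod_{d,k}\Gamma(n_{d\cdot k}+\alpha)\prod_k\frac{\prod_v\Gamma(n_{\cdot vk}+\eta)}{\Gamma(n_{\cdot\cdot k}+V\eta)}.
\end{equation}
The usual way to sample from \eqref{eq:post} is the \emph{collapsed Gibbs sampler} \cite{GS}, which redraws one $z_j$ at a time. Closely related samplers are used for admixture models in genetics \cite{PSD}.

The problem is easier if the topics are known. The topic proportions of a document then have a log-concave posterior for $\alpha\ge1$, and can be sampled in polynomial time \cite{SR}. With unknown topics, the likelihood is that of a nonnegative matrix factorization and is not log-concave. The only mixing time bound we know in this case is due to Jonasson \cite{Jon}. He takes $D=V=K=2$, uniform priors and one table of word frequencies, and gives the bound $O(n^2\log n)$ for all initial states outside a set of polynomially small probability.\footnote{This bound should be read modulo exchange of the two labels. The exact two-topic factorizations of a nonsingular $2\times2$ table are separated by the sign of a determinant, which gives a bottleneck by Lemma \ref{lem:bottleneck}. Our Theorem \ref{thm:slow} does not rely on label switching.} He predicts that mixing is not much slower for more documents and larger vocabularies, provided each word occurs many times in each document.

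Our approach comes from the mirror mean-field Langevin dynamics of Gu and Kim \cite{GK}, which combines two ideas. First, a nonconvex energy of many particles can be a convex functional of their empirical measure \cite{NWS,Chi}. Second, particles confined to a convex set can be studied in the Hessian metric of a mirror map, where a mirror functional inequality controls convergence \cite{ZPFP,CLLMRS}. Both apply to LDA. The topics are the particles, and the Gibbs sampler dissipates variance in the metric of the entropic mirror map. The functional inequality is an assumption in \cite{GK}, and bounded perturbation would give it here with a constant exponential in $n$. Our main task is to prove it with no dependence on $n$. Appendix \ref{app:related} discusses further related work.

\subsection{Contributions}

As in \cite{Jon}, the model is fixed and the documents grow. Put $m=\min\{D,V\}$, $\omega(m)=\binom{m}{\lfloor m/2\rfloor}$, $\ell=\lceil3\log_2(DV)\rceil$, and
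\[
K_+=\min\{\omega(m),DV\},\qquad K_-=\min\Big\{\omega(m),\ \max\Big\{D,V,\frac{DV}{12\ell^2}\Big\}\Big\}.
\]
\begin{itemize}
\item If $K\ge6DV$ and $\alpha,\eta\ge1$, the posterior satisfies a mirror Poincar\'e inequality uniformly over corpora (Section \ref{sec:mirror}). On the corpora in Jonasson's prediction, the sampler then has relaxation time $\Theta(n^2)$ and obeys his $O(n^2\log n)$ bound (Theorem \ref{thm:main}).
\item If $K>K_+$, the sampler mixes in time polynomial in $n$, for every corpus, every initial state and all $\alpha,\eta>0$ (Theorem \ref{thm:poly}).
\item If $m\ge3$ and $2\le K\le K_-$, the prediction is false. Mixing is exponentially slow, even modulo relabeling, on an open set of frequency tables (Theorem \ref{thm:slow}).
\end{itemize}
Since $K_-\ge K_+/(12\ell^2)$, this locates the threshold for polynomial mixing up to a logarithmic factor. The threshold is exact when $\max\{D,V\}\ge\omega(m)$, for then $K_-=K_+$. When $D=V$, roughly $V^2$ topics are needed, although $V$ topics already fit every frequency table exactly.

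\paragraph{Notation.} Throughout, $D,V,K,n\ge2$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They may depend on $D,V,K,\alpha,\eta$ and on the parameters $\delta,\rho$ introduced below, but never on $n$ or the corpus. The frequency table of the corpus is $p_{dv}=n_{dv\cdot}/n$. Inequalities between vectors or matrices are entrywise.

\section{Preliminaries}

We first recall the sampler, and then the geometry in which we analyze it.

\subsection{The Collapsed Gibbs Sampler}

Let $\mathcal X$ be the set of pairs $X=(\Theta,\Phi)$ of row-stochastic matrices with positive entries, of sizes $D\times K$ and $K\times V$. Under the prior the rows are independent, with law $\mathrm{Dir}(\alpha)$ for $\Theta$ and $\mathrm{Dir}(\eta)$ for $\Phi$. The measure \eqref{eq:post} is a marginal of
\[
\pi(X,z)\propto w(X)\prod_j\theta_{d_jz_j}\phi_{z_jv_j},\qquad w(X)=\prod_{d,k}\theta_{dk}^{\alpha-1}\prod_{k,v}\phi_{kv}^{\eta-1}.
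\]
The other marginal is
\begin{equation}\label{eq:marg}
\pi(dX)\propto w(X)L(M)\,dX,\qquad M=\Theta\Phi,\qquad L(M)=\prod_{d,v}M_{dv}^{np_{dv}}.
\end{equation}
Given $X$, the $z_j$ are independent and $\pi(z_j=k\mid X)=\theta_{d_jk}\phi_{kv_j}/M_{d_jv_j}$.

One step of the sampler picks $j$ uniformly and redraws $z_j$ from
\begin{equation}\label{eq:update}
\pi(z_j=k\mid z_{-j})\propto(n^{-j}_{d_j\cdot k}+\alpha)\,\frac{n^{-j}_{\cdot v_jk}+\eta}{n^{-j}_{\cdot\cdot k}+V\eta},
\end{equation}
where the counts omit token $j$. Its kernel $P$ is an average of orthogonal projections in $L^2(\pi)$, so its spectrum lies in $[0,1]$. Its Dirichlet form and relaxation time are
\[
\cE(f)=\frac1n\sum_j\E\,\Var(f\mid z_{-j}),\qquad \trel=\sup_{f\text{ nonconstant}}\frac{\Var_\pi f}{\cE(f)}.
\]
The time $\tmix$ to reach total variation distance $1/4$ from the worst state satisfies \cite[Chapter 12]{LP}
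\begin{equation}\label{eq:relmix}
(\trel-1)\log2\le\tmix\le\big\lceil\trel\log(4/\min_z\pi(z))\big\rceil.
\end{equation}
The following elementary facts are proved in Appendix \ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $a_0=-\E_{\mathrm{prior}}\log(\theta_{11}\phi_{11})$, and let $\mathcal F$ be the space of functions of the counts $(n_{dvk})$.
\begin{enumerate}
\item[(i)] $\min_z\pi(z)\ge e^{-a_0n}$ and $\E_{\mathrm{prior}}L(M)\ge e^{-a_0n}$.
\item[(ii)] $\E\,\Var(f\mid X)\le n\,\cE(f)$ for every $f:[K]^n\to\R$.
\item[(iii)] $\mathcal F$ is invariant under $P$ and has dimension at most $(n+1)^{DVK}$. The eigenvalues of $P$ on $\mathcal F^\perp$ are at most $1-1/n$.
\end{enumerate}
\end{lemma}

\subsection{Mirror Geometry}

Write $x_i$ for the entries of $X$. The entropic mirror map $\psi(X)=\sum_ix_i\log x_i$ defines the local norm and dual norm
\[
\|\xi\|_X^2=\langle\xi,\nabla^2\psi(X)\xi\rangle=\sum_i\frac{\xi_i^2}{x_i},\qquad |\nabla g|_*(X)=\sup_{\|\xi\|_X\le1}\partial_\xi g(X),
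\]
where $\xi$ ranges over vectors tangent to the domain of $g$.

\begin{definition}[Mirror Poincar\'e inequality \cite{CLLMRS}]
A probability measure $\mu$ on $\mathcal X$ satisfies a mirror Poincar\'e inequality with constant $C$ if $\Var_\mu g\le C\,\E_\mu|\nabla g|_*^2$ for all bounded $g\in C^1(\mathcal X)$.
\end{definition}

\section{LDA as a Mirror Mean-Field System}\label{sec:mirror}

Regard topic $k$ as the particle $(\theta_{\cdot k},\phi_{k\cdot})$, formed by a column of $\Theta$ and a row of $\Phi$. If $\mu_X$ is the empirical measure of the $K$ particles, then \eqref{eq:marg} reads
\[
\pi(dX)\propto w(X)\,e^{-nF(\mu_X)}\,dX,\qquad F(\mu)=-\sum_{d,v}p_{dv}\log\int\theta_d\phi_v\,d\mu(\theta,\phi).
\]
The functional $F$ is convex in $\mu$. Thus, relative to the prior, the posterior has the form of the finite-particle Gibbs measure in \cite{GK}, with $K$ particles at temperature $K/n$. The number of particles is fixed while the temperature tends to zero, so we need an inequality that is uniform in the temperature. We use two assumptions.

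\begin{assumption}[Log-concave priors]\label{as:prior}
$\alpha\ge1$ and $\eta\ge1$.
\end{assumption}

\begin{assumption}[Enough particles]\label{as:K}
$K\ge6DV$.
\end{assumption}

For $0<\delta<1/V$, let $\pi_\delta$ be the posterior law of $X$ conditioned on $M\ge\delta$. This restricts only the product $\Theta\Phi$. Individual entries of $\Theta$ and $\Phi$ may be arbitrarily small.

\begin{theorem}\label{thm:pi}
Under Assumptions \ref{as:prior} and \ref{as:K}, $\pi_\delta$ satisfies a mirror Poincar\'e inequality whose constant depends only on $D,V,K,\alpha,\eta,\delta$.
\end{theorem}

The proof is in Appendix \ref{app:pi}. We transport almost every configuration, without changing $M$, to one in which $V$ topics are nearly pure words. The likelihood is constant along the way, so the cost of this transport does not depend on $n$. At the destination, $M$ can serve as a coordinate, and convexity of $F$ finishes the argument. The transport must raise arbitrarily small entries to order one. This is affordable because the boundary lies at finite distance in the entropic metric.

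\section{Discretization Analysis for the Gibbs Sampler}

\subsection{From the Mirror Metric to the Sampler}

The following Cram\'er--Rao bound, proved in Appendix \ref{app:cr}, links the chain to the mirror geometry.

\begin{lemma}\label{lem:cr}
Let $f:[K]^n\to\R$ and $g(X)=\E[f\mid X]$. Wherever $M\ge\delta$,
\[
|\nabla g|_*^2\le\frac{2n}{\delta}\,\Var(f\mid X).
\]
\end{lemma}

The mirror norm is the natural one here, since $n$ tokens determine a proportion $x$ to accuracy about $\sqrt{x/n}$.

\subsection{Convergence Analysis for Dense Corpora}

We formalize the hypothesis of Jonasson's prediction as follows.

\begin{assumption}[Dense corpus]\label{as:dense}
There is $\rho>0$ such that $p_{dv}\ge\rho$ for all $d,v$.
\end{assumption}

The corpus need not be generated by the model, and $p$ may have any rank.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:prior}--\ref{as:dense},
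\[
cn^2\le\trel\le Cn^2\qquad\text{and}\qquad\tmix\le Cn^3.
\]
Moreover, for each $b>0$ there is a constant $C_b$ such that, for every $t\ge C_b\,n^2\log n$, all $z$ outside a set of posterior probability at most $n^{-b}$ satisfy $\|P^t(z,\cdot)-\pi\|_{\mathsf{TV}}\le n^{-b}$.
\end{theorem}

The proof is in Appendix \ref{app:main}. The last statement has the same form as Theorem 1.1 of \cite{Jon}, but holds for all $D$ and $V$, uniformly over dense tables.

\subsection{Convergence Analysis for Arbitrary Corpora}

For a polynomial bound of unspecified degree, fewer topics suffice and the other two assumptions can be dropped.

\begin{theorem}\label{thm:poly}
Let $\alpha,\eta>0$ and $K>K_+$. Then $\tmix\le n^C$ for every corpus.
\end{theorem}

The proof, in Appendix \ref{app:poly}, shows that one particle can always be emptied without changing $M$. This follows from linear dependence if $K>DV$, and from Sperner's theorem if $K>\omega(m)$.

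\section{Lower Bounds}

With fewer topics, the particles can lock each other in place.

\begin{theorem}\label{thm:slow}
Let $\alpha,\eta>0$, $m\ge3$ and $2\le K\le K_-$. There are $\gamma>0$ and a nonempty open set $O$ of positive frequency tables with the following property. For all large $n$ and every corpus with $p\in O$, some nonconstant $f$, invariant under relabeling of the topics, satisfies
\[
\Var_\pi f\ge e^{\gamma n}\cE(f).
\]
\end{theorem}

The proof is in Appendix \ref{app:slow}. By \eqref{eq:relmix}, both the sampler and its quotient by relabeling have exponential mixing time. When $K\ge m$, misspecification is not the cause. Every table then has an exact $K$-topic factorization. So, for suitable true parameters and document lengths, a corpus drawn from the model has $p\in O$ with probability tending to one.

Finally, Assumption \ref{as:dense} cannot be removed from Theorem \ref{thm:main}, and the exponent in Theorem \ref{thm:poly} must grow with $D$. The proof is in Appendix \ref{app:sparse}.

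\begin{proposition}\label{prop:sparse}
Let $\alpha=\eta=1$, $V=2$, $K\ge3$ and $D=2r$ with $r\ge2$. There are arbitrarily large corpora with $\trel\ge c\,n^{r-1}$.
\end{proposition}

\section{Conclusion}

Treating topics as a mirror mean-field system gives the exact order of the relaxation time of the LDA Gibbs sampler once $K\ge6DV$. A number of topics close to $K_+$ is necessary and sufficient for polynomial mixing on all corpora. Our bounds concern long documents: the constants we obtain are at least exponential in the number of parameters, and we make no claim of efficiency when $D,V,K$ grow with $n$. It remains open to close the gap between $K_-$ and $K_+$, to obtain the quadratic rate for $\alpha,\eta<1$, and to prove the bound $O(n^2\log n)$ from every initial state.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Gibbs samplers for latent variable models.} Maximum likelihood for topic models is NP-hard when the model size is part of the input \cite{AGM}. Gibbs samplers for Gaussian mixtures can mix exponentially slowly \cite{TD}. For finite mixtures, \cite{AMZ} derives a Wright--Fisher limit on the time scale $n^2$ when the target is the prior. That diffusion has the entropic geometry used here. Mixing bounds are also known for log-concave targets \cite{ALZ} and for several regression models \cite{LZ}. Our variance decomposition over the augmented variable is classical \cite{LWK}.

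\paragraph{Overparameterization and factorizations.} Log-Sobolev inequalities for convex mean-field energies hold uniformly in the number of particles \cite{CNZ}, with constants that deteriorate at low temperature. Freeing a unit by linear dependence is a known way to exclude bad local minima and valleys \cite{HV,VBB}, and we borrow it for the case $K>DV$ of Theorem \ref{thm:poly}. Such connectivity arguments do not control probability mass closely enough to give Theorem \ref{thm:pi}. Disconnected and rigid sets of nonnegative factorizations are studied in \cite{MSS,KK}. We also use canonical paths \cite{DS,HS}, barycentric spanners \cite{AK}, and the matrix scaling given by assignment duality \cite{ON}.

\section{Mirror Poincar\'e Inequality}\label{app:pi}

Assumptions \ref{as:prior} and \ref{as:K} hold throughout this appendix.

\subsection{Lifting to the orthant}

We drop the normalization and let $X=(\Theta,\Phi)$ be any pair of positive matrices. The quantities $w$, $M$, $L$ and $\|\cdot\|_X$ keep their formulas. Put $r_k=\sum_v\phi_{kv}$ and $s_d=\sum_vM_{dv}$, and for $A\ge2$ define
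\[
\mathcal M=\{M: 1\le s_d\le2,\ M_{dv}\ge\delta s_d\ \ \forall d,v\},\qquad
U_A=\{X: M\in\mathcal M,\ A^{-1}\le r_k\le A\ \ \forall k\}.
\]
The set $\mathcal M$ is a convex body. On $U_A$ we have $\phi_{kv}\le A$ and $\theta_{dk}\le s_d/r_k\le2A$. Let $\nu(dX)=w(X)L(M)\,dX$ on the orthant, and write $\|g\|_W$ for the norm of $L^2(W,\nu)$. The normalization $\mathcal N(X)=(\bar\Theta,\bar\Phi)\in\mathcal X$ is given by $\bar\theta_{dk}=\theta_{dk}r_k/s_d$ and $\bar\phi_{kv}=\phi_{kv}/r_k$.

\begin{lemma}\label{lem:lift}
The image of $\nu|_{U_A}$ under $\mathcal N$ is $\nu(U_A)\pi_\delta$, and $\nu(U_A)/\nu(U_2)$ does not depend on the corpus. For $g\in C^1(\mathcal X)$ we have $|\nabla(g\circ\mathcal N)|_*\le C_A\,|\nabla g|_*\circ\mathcal N$ on $U_A$.
\end{lemma}
\begin{proof}
In the coordinates $(\mathcal N(X),r,s)$, the measure $\nu|_{U_A}$ is proportional to
\[
\pi_\delta\otimes\bigotimes_k\mathbf 1_{[1/A,A]}(r_k)\,r_k^{V\eta-D\alpha-1}dr_k\otimes\bigotimes_d\mathbf 1_{[1,2]}(s_d)\,s_d^{K\alpha+n_{d\cdot\cdot}-1}ds_d,
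\]
with a factor independent of $A$. This gives the first two claims. In the coordinates $2\sqrt{x_i}$ the mirror metric is Euclidean. In these coordinates $\mathcal N$ is smooth near the compact closure of $U_A$, because $r_k$ and $s_d$ are polynomials bounded away from zero there. Its differential is therefore bounded.
\end{proof}

\subsection{Moves that preserve the likelihood}

Let $W,W'$ be measurable subsets of some $U_A$. Write $W\leadsto W'$ if there are constants $C,A'$, independent of the corpus, such that every $C^1$ function $g$ on the open orthant satisfies
\begin{equation}\label{eq:leads}
\|g\|_W\le C\|g\|_{W'}+C\,\big\||\nabla g|_*\big\|_{U_{A'}}.
\end{equation}
This relation is transitive. To verify it, we may discard a null subset of $W$ and split the rest into finitely many pieces.

\begin{definition}[Linear move]
A linear move is a measurable map $T:W\to W'$ with the following properties, for some $c\in(0,1]$.
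\begin{enumerate}
\item[(a)] For each topic $k$, either column $k$ of $\Theta$ or row $k$ of $\Phi$ is designated as frozen. The map $T$ preserves the frozen coordinates and $M$.
\item[(b)] For fixed frozen coordinates, $T$ is the restriction of an affine map of the remaining coordinates. Its matrix is triangular in some ordering, with diagonal entries at least $c$.
\item[(c)] $TX\ge cX$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:move}
If there is a linear move $T:W\to W'$, then $W\leadsto W'$.
\end{lemma}
\begin{proof}
Let $T_tX=(1-t)X+tTX$. By (a), $M$ is linear in the moving coordinates, so it is constant along this segment. Hence $T_tX\in U_A$ and $L$ is unchanged. By (c) and Assumption \ref{as:prior}, $w(X)\le Cw(T_tX)$. For fixed frozen coordinates, (b) shows that $T_t$ is affine with determinant bounded below. Fubini's theorem and a change of variables give, for every measurable $h$,
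\[
\|h\circ T_t\|_W\le C\|h\|_{U_A},\qquad\|h\circ T\|_W\le C\|h\|_{W'}.
\]
For $x,y>0$ we have $\frac{(y-x)^2}{(1-t)x+ty}\le\frac{\max\{x,y\}}{\min\{t,1-t\}}$. All entries are bounded on $U_A$, so
\[
|g(X)|\le|g(TX)|+C\int_0^1\frac{|\nabla g|_*(T_tX)}{\sqrt{\min\{t,1-t\}}}\,dt.
\]
The weight is integrable, and Minkowski's inequality gives \eqref{eq:leads}.
\end{proof}

The next lemma shrinks most coefficients of a positive combination by a prescribed factor, while sparing one. It makes no assumption on their relative sizes.

\begin{lemma}[Trimming]\label{lem:trim}
Let $u_1,\dots,u_K\in\R^l$ with $K>2l$, any $l$ of them linearly independent, and let $x\in\R^K_{>0}$. There are disjoint $l$-element sets $B,B'\subset[K]$ with the following property. For every $k^*\notin H:=B\cup B'$ and $\epsilon\in(0,\frac12]$, there is $x'\ge\epsilon x$ such that
\[
\sum_kx_k'u_k=\sum_kx_ku_k,\qquad x'_{k^*}=\tfrac{1+\epsilon}2x_{k^*},\qquad x'_k=\epsilon x_k\quad(k\notin H\cup\{k^*\}).
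\]
Moreover, $x'$ is the image of $x$ under a triangular matrix with diagonal entries in $[\epsilon,1]$, determined by $(u_k)$, $B$, $B'$, $k^*$ and $\epsilon$.
\end{lemma}
\begin{proof}
Choose $B$ to maximize $|\det(x_ku_k)_{k\in B}|$. By Carath\'eodory's theorem for cones, there are an $l$-element set $B'$ disjoint from $B$ and numbers $y_k\ge0$ such that
\[
\sum_{k\notin B}x_ku_k=\sum_{k\in B'}y_ku_k.
\]
Given $k^*$, write $x_{k^*}u_{k^*}=\sum_{k\in B}\beta_ku_k$. Cramer's rule and the choice of $B$ give $|\beta_k|\le x_k$. Put $y_k=x_k-\beta_k/2$ on $B$, put $y_{k^*}=x_{k^*}/2$, and put $y_k=0$ outside $H\cup\{k^*\}$. Then $y\ge0$ and $\sum y_ku_k=\sum x_ku_k$. For $k\in H$, the difference $y_k-x_k$ is a linear function of the coordinates of $x$ outside $H$. Hence $x'=\epsilon x+(1-\epsilon)y$ has all the stated properties.
\end{proof}

We also need a perturbation bound. Put $\epsilon_0=\delta/(32\max\{D,V\})$. Let $\Xi$ be a square matrix of size $D$ or $V$ with entries in $[0,\epsilon_0]$, and let $M'$ be a $D\times V$ matrix with entries in $[\delta/4,2]$. Then
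\begin{equation}\label{eq:neumann}
(I+\Xi)^{-1}M',\ \text{respectively}\ M'(I+\Xi)^{-1},\ \text{has entries in }[\delta/8,3].
\end{equation}
Indeed, the row and column sums of $\Xi$ are at most $\delta/32$, so the Neumann series changes each entry of $M'$ by at most $\delta/8$.

\subsection{Proof of Theorem \ref{thm:pi}}

For an ordered set $R$ of topics, $\Theta_R$ and $\Phi_R$ denote the corresponding columns and rows, and $\Theta_{-R},\Phi_{-R}$ denote the rest. The independence hypothesis of Lemma \ref{lem:trim} holds almost everywhere in each application below. Whenever we choose sets of indices depending on $X$, we split the domain into finitely many measurable pieces on which the choices are constant. None of the sets or moves depends on the corpus.

\paragraph{Step 1: spreading topics over the vocabulary.} Put $A_i=2+iV$ and $c_0=\delta/(32A_K)$. Call topic $k$ \emph{spread} if $\phi_{kv}\ge c_0$ for all $v$. Let $W_i$ be the set of $X\in U_{A_i}$ with at least $i$ spread topics, so that $W_0=U_2$. We claim that
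\[
W_i\leadsto W_{i+1}\qquad\text{for }0\le i<i^*:=2DV+3V.
\]
Fix $i$ spread topics. Apply Lemma \ref{lem:trim} to each row $d$ of $\Theta$, with $u_k$ the $k$th row of $\Phi$, to get sets $H_d$ of size $2V$. Since $i^*+2DV+D\le6DV\le K$, there is a set $R$ of $D$ topics that avoids the fixed spread topics and every $H_d$.

Order $R=(k_1,\dots,k_D)$ so as to maximize $\prod_d\theta_{dk_d}$. Linear programming duality for the assignment problem with weights $\log\theta_{dk_e}$ gives positive vectors $a,b$ with $\theta_{dk_e}\le a_db_e$, and with equality when $d=e$. Trim row $d$ with $k^*=k_d$ and $\epsilon=\epsilon_0/2$. This is a linear move with $\Phi$ frozen. It multiplies the diagonal of $\Theta_R$ by $(1+\epsilon)/2\in[\frac12,\frac34]$ and the other entries of $\Theta_R$ by $\epsilon$. After rescaling $a$ and $b$, its image therefore lies in the subset of $U_{A_i}$ where the fixed topics are spread and
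\begin{equation}\label{eq:reservoir}
\Theta_R=\diag(a)(I+\Xi)\diag(b),\qquad \min_eb_e=1,\qquad M':=\Theta_{-R}\Phi_{-R}\ge M/4,
\end{equation}
for some $\Xi$ with zero diagonal and entries in $[0,\epsilon_0]$.

On this subset, choose $(a,b)$ as a semialgebraic, hence measurable, function of $\Theta_R$ alone. Since $a_d\le a_db_d=\theta_{dk_d}\le2A_i$, the matrix $\Lambda=\diag(a)/(4A_i)$ has entries at most $1/2$. Freeze $\Theta_R$ and $\Phi_{-R}$, and map
\[
\Theta_{-R}\mapsto(I-\Lambda)\Theta_{-R},\qquad\Phi_R\mapsto\Phi_R+\Theta_R^{-1}\Lambda\,\Theta_{-R}\Phi_{-R}.
\]
This map preserves $M$ and is triangular with diagonal entries at least $1/2$. By \eqref{eq:reservoir}, the increment of $\Phi_R$ equals
\[
\frac1{4A_i}\diag(b)^{-1}(I+\Xi)^{-1}M'.
\]
By \eqref{eq:neumann}, its entries are positive and at most $1$. In a row with $b_e=1$ they are at least $\delta/(32A_i)\ge c_0$. So this is a linear move into $W_{i+1}$, which proves the claim.

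\paragraph{Step 2: making $V$ topics nearly pure.} Call $R=(k_1,\dots,k_V)$ \emph{pure} if $\phi_{k_vv'}\le\epsilon_0\phi_{k_vv}$ whenever $v'\ne v$. On $W_{i^*}$, apply Lemma \ref{lem:trim} to each column $v$ of $\Phi$, with
\[
u_k=(\theta_{1k},\dots,\theta_{Dk},1)\in\R^{D+1}.
\]
The resulting sets $H_v$ contain at most $2(D+1)V=i^*-V$ topics in total. Choose distinct spread topics $k_1,\dots,k_V$ outside them. Trim column $v$ with $k^*=k_v$ and $\epsilon=\epsilon_0c_0/(2A_K)$.

This preserves $M$. By the last coordinate of $u_k$, it also preserves $\sum_kr_k$, so the new $r_k$ lie in $[\epsilon/A_K,KA_K]$. It is thus a linear move, with $\Theta$ frozen, into some $U_A$. Afterwards $\phi_{k_vv}\ge c_0/2$ and $\phi_{k_vv'}\le\epsilon A_K$ for $v'\neq v$, so $R$ is pure.

\paragraph{Step 3: moving to a fixed chart.} Suppose that $X\in U_A$ and $R$ is pure. Then $\Phi_R=\diag(b)(I+\Xi)$, where $b_v\in[1/(2A),A]$ and $\Xi$ has entries in $[0,\epsilon_0]$. If $M\in\mathcal M$ and $\Theta_{-R}\Phi_{-R}\le\delta/2$, then \eqref{eq:neumann} shows that
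\begin{equation}\label{eq:compensate}
\Theta_R=(M-\Theta_{-R}\Phi_{-R})\Phi_R^{-1}\quad\text{has entries in }[\delta/(8A),6A].
\end{equation}
Let $\tau=\delta/(8KVA)$, and fix targets $\Psi_{kv}\in\{\epsilon_0/2,1\}$ for $k\notin R$. Perform the following two maps in turn, each time redefining $\Theta_R$ by \eqref{eq:compensate} to preserve $M$.
\begin{enumerate}
\item With $\Phi$ frozen, send $\theta_{dk}\mapsto\tau(1+\theta_{dk}/(2A))\in[\tau,2\tau]$ for $k\notin R$.
\item With $\Theta_{-R}$ and $\Phi_R$ frozen, send $\phi_{kv}\mapsto\Psi_{kv}(1+\phi_{kv}/A)\in[\Psi_{kv},2\Psi_{kv}]$ for $k\notin R$.
\end{enumerate}
After each map, $\Theta_{-R}\Phi_{-R}\le2\tau KA\le\delta/2$. The change in $\Theta_R$ is an affine function of the other moving coordinates, and every moving coordinate ends above a positive constant. Both maps are therefore linear moves into some $U_{A'}$.

A suitable choice of $\Psi$ makes any prescribed ordered set of $V$ topics disjoint from $R$ pure. Let $R_0=(1,\dots,V)$. Since $K\ge3V$, there is such a set $R'$ disjoint from $R\cup R_0$. Apply the pair of moves three times, enlarging $A$ as needed: use $R$ to make $R'$ pure, use $R'$ to make $R_0$ pure, and finally use $R_0$ with $\Psi\equiv1$. Together with Steps 1 and 2, this gives
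\begin{equation}\label{eq:toG}
U_2\leadsto G:=\{X: M\in\mathcal M,\ (\Phi,\Theta_{-R_0})\in\mathcal B\}.
\end{equation}
Here $\mathcal B$ is the box in which the off-diagonal entries of $\Phi_{R_0}$ lie in $[\epsilon_0/2,\epsilon_0]$, all other entries of $\Phi$ lie in $[1,2]$, and the entries of $\Theta_{-R_0}$ lie in $[\tau,2\tau]$, for the last value of $\tau$.

\paragraph{Step 4: convexity.} By \eqref{eq:compensate}, $G$ is a compact subset of the open orthant, and $X\mapsto(M,\Phi,\Theta_{-R_0})$ is a diffeomorphism from $G$ onto the convex body $\mathcal M\times\mathcal B$. In these coordinates, the mirror metric is comparable to the Euclidean metric, and the density of $\nu$ is comparable to $L(M)$. The comparison constants do not involve the corpus.

The function $L$ is log-concave. A log-concave probability measure on a convex body of diameter $\Delta$ satisfies the Euclidean Poincar\'e inequality with constant at most a universal multiple of $\Delta^2$ \cite{Bob}. Hence, for every $C^1$ function $\tilde g$, there is a number $g_0$ with $\|\tilde g-g_0\|_G\le C\||\nabla\tilde g|_*\|_G$. Applying \eqref{eq:toG} to $\tilde g-g_0$ gives, for some constant $A$,
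\[
\|\tilde g-g_0\|_{U_2}\le C\,\big\||\nabla\tilde g|_*\big\|_{U_A}.
\]
Take $\tilde g=g\circ\mathcal N$ and apply Lemma \ref{lem:lift}. \qed

We record one more consequence. Taking $g=1$ in \eqref{eq:toG} gives $\nu(G)\ge c\,\nu(U_2)$. On $G$ we have $\bar\theta_{1K}\le4V\tau\le1/(2K)$. By Lemma \ref{lem:lift},
\begin{equation}\label{eq:light}
\pi_\delta\big(\theta_{1K}\le1/(2K)\big)\ge c.
\end{equation}

\section{Deferred Proofs and Results}

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(i) Let $Z(z)=\E_{\mathrm{prior}}\prod_j\theta_{d_jz_j}\phi_{z_jv_j}$. Jensen's inequality gives $Z(z)\ge e^{-a_0n}$. Also $\sum_zZ(z)=\E_{\mathrm{prior}}L(M)\le1$, and $\pi(z)$ is $Z(z)$ divided by this sum.

(ii) The $z_j$ are independent given $X$. The Efron--Stein inequality and the law of total variance give
\[
\E\,\Var(f\mid X)\le\sum_j\E\,\Var(f\mid X,z_{-j})\le\sum_j\E\,\Var(f\mid z_{-j}).
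\]

(iii) Permutations of tokens within each cell $(d,v)$ preserve $\pi(\cdot\mid X)$ and commute with $P$. Their invariant functions form $\mathcal F$, and each count takes at most $n+1$ values. If $f\perp\mathcal F$, the average of $f$ over these permutations vanishes, so $\E[f\mid X]=0$. Then (ii) gives $\Var_\pi f\le n\cE(f)$. \qed

\subsection{Proof of Lemma \ref{lem:cr}}\label{app:cr}

Let $\xi=(\dot\Theta,\dot\Phi)$ be a tangent vector. Differentiating $\pi(z\mid X)$ gives $\partial_\xi g=\mathsf{Cov}(f,S\mid X)$, where
\[
S=\sum_j\Big(\frac{\dot\theta_{d_jz_j}}{\theta_{d_jz_j}}+\frac{\dot\phi_{z_jv_j}}{\phi_{z_jv_j}}\Big).
\]
By conditional independence,
\[
\Var(S\mid X)\le2\sum_{d,v,k}\frac{np_{dv}}{M_{dv}}\Big(\phi_{kv}\frac{\dot\theta_{dk}^2}{\theta_{dk}}+\theta_{dk}\frac{\dot\phi_{kv}^2}{\phi_{kv}}\Big)\le\frac{2n}\delta\|\xi\|_X^2,
\]
since $\sum_vp_{dv}\phi_{kv}\le1$ and $\sum_dp_{dv}\theta_{dk}\le1$. The Cauchy--Schwarz inequality finishes the proof. \qed

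\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Upper bound.} Fix $\delta<1/V$ with $e^{2a_0}\delta^\rho\le1/8$. If some $M_{dv}<\delta$, then $L(M)\le\delta^{\rho n}$. Lemma \ref{lem:basic}(i) therefore gives
\begin{equation}\label{eq:tail}
\pi(M\not\ge\delta)\le\delta^{\rho n}e^{a_0n}\le\tfrac18e^{-a_0n}.
\end{equation}
Let $f$ have mean zero and variance one, and put $g=\E[f\mid X]$. By Lemma \ref{lem:basic}(i), $\|g\|_\infty^2\le\|f\|_\infty^2\le e^{a_0n}$. Center $g$ at its mean under $\pi_\delta$, and use \eqref{eq:tail}, Theorem \ref{thm:pi} and Lemma \ref{lem:cr}:
\[
\Var_\pi g\le\pi(M\ge\delta)\,\Var_{\pi_\delta}g+4e^{a_0n}\pi(M\not\ge\delta)\le Cn\,\E\,\Var(f\mid X)+\tfrac12.
\]
Since $1=\Var_\pi g+\E\,\Var(f\mid X)$, Lemma \ref{lem:basic}(ii) gives $\frac12\le Cn^2\cE(f)$. Thus $\trel\le Cn^2$, and $\tmix\le Cn^3$ follows from \eqref{eq:relmix}.

\paragraph{Typical initial states.} By reversibility and Lemma \ref{lem:basic}(iii),
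\[
\sum_z\pi(z)\,\chi^2\big(P^t(z,\cdot)\,\|\,\pi\big)=\mathsf{Tr}(P^{2t})-1\le(n+1)^{DVK}e^{-2t/\trel}+K^ne^{-2t/n}.
\]
This is at most $n^{-3b}$ when $t\ge C_bn^2\log n$. By Markov's inequality, $\chi^2\le n^{-2b}$ outside a set of probability at most $n^{-b}$. Total variation is at most $\sqrt{\chi^2}$.

\paragraph{Lower bound.} By symmetry, $\E_\pi\theta_{1K}=1/K$. Hence \eqref{eq:light} and \eqref{eq:tail} give $\Var_\pi\theta_{1K}\ge c$. Given $z$, the variable $\theta_{1K}$ has a beta law with mean $(n_{1\cdot K}+\alpha)/(n_{1\cdot\cdot}+K\alpha)$ and variance at most $1/n_{1\cdot\cdot}\le1/(\rho n)$. So $f=n_{1\cdot K}$ has variance at least $cn^2$ for large $n$. One step changes $f$ by at most one, so $\cE(f)\le1/2$. For bounded $n$, use $\trel\ge1$. \qed

\subsection{The energy landscape}

For a nonnegative array $q=(q_{dvk})$, write $q_k$ for its $k$th $D\times V$ slice. Define
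\[
J(q)=\sum_{d,v,k}q_{dvk}\log\frac{q_{dvk}\,q_{\cdot\cdot k}}{q_{d\cdot k}\,q_{\cdot vk}},\qquad\cQ(p)=\Big\{q\ge0:\sum_kq_k=p\Big\}.
\]
For a probability array, $J$ is the conditional mutual information of $d$ and $v$ given $k$. It is a sum of nonnegative contributions of the slices, and it vanishes exactly when every slice has rank at most one. It has the standard variational form
\begin{equation}\label{eq:var}
J(q)=\min_h\KL(q\,\|\,h),\qquad \KL(q\,\|\,h)=\sum q\log(q/h),
\end{equation}
where $h\ge0$ has the same total mass as $q$ and has slices of rank at most one.

The normalized counts $q=(n_{dvk}/n)$ range over $\cQ_n=\cQ(p)\cap n^{-1}\mathbb Z^{D\times V\times K}$. Each arises from $\prod n_{dv\cdot}!/\prod n_{dvk}!$ assignments. For fixed $a>0$ and integers $0\le x\le n$, Stirling's formula gives $\log\Gamma(x+a)=x\log x-x+O(\log n)$. So \eqref{eq:post} yields
\begin{equation}\label{eq:ld}
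\log\frac{\pi(q)}{\pi(q')}=n\big(J(q')-J(q)\big)+O(\log n),\qquad q,q'\in\cQ_n.
\end{equation}
Since $J$ is a signed sum of entropies, it is continuous, and $nJ$ changes by $O(\log n)$ when $q$ changes by $O(1/n)$. Finally, $J$ is symmetric in documents and words. In statements about $J$ we may therefore assume $V\le D$, so that $m=V$.

\subsection{Proof of Theorem \ref{thm:poly}}\label{app:poly}

\begin{lemma}\label{lem:path}
Let $V\le D$ and $K>K_+$, and let $q^*\in\cQ(p)$ assign all of word $v$ to topic $v$. Every $q\in\cQ(p)$ is joined to $q^*$ by a continuous path in $\cQ(p)$ on which $J\le J(q)$.
\end{lemma}
\begin{proof}
\emph{Emptying a topic.} Let $h$ attain \eqref{eq:var} and put $M=\sum_kh_k$. Then $M_{dv}>0$ wherever $p_{dv}>0$. Define $\hat q(h)\in\cQ(p)$ by $\hat q_{dvk}=p_{dv}h_{dvk}/M_{dv}$, with value zero where $p_{dv}=0$. By the log-sum inequality,
\[
\KL(\hat q(h)\,\|\,h)=\KL(p\,\|\,M)\le\KL(q\,\|\,h)=J(q).
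\]
Convexity of $\KL(\cdot\,\|\,h)$ and \eqref{eq:var} give $J\le J(q)$ on the segment from $q$ to $\hat q(h)$. The same bound holds along $\hat q(h_t)$ for any continuous deformation $h_t\ge0$ that preserves $M$ and keeps the ranks at most one. We find such a deformation that makes one slice zero.

If $K>DV$, there is a relation $\sum_k\beta_kh_k=0$ with some $\beta_k<0$. Replace $h_k$ by $(1+t\beta_k)h_k$, and increase $t$ until a coefficient first vanishes.

If $K>\omega(V)$, write $h_k=a_kb_k^\top$ with $a_k,b_k\ge0$. Sperner's theorem states that an antichain of subsets of $[V]$ has at most $\omega(V)$ members. So if every $b_k$ is nonzero, there are $k\ne l$ with $\operatorname{supp}b_l\subseteq\operatorname{supp}b_k$. Replace $b_k$ by $b_k-tb_l$ and $a_l$ by $a_l+ta_k$, and increase $t$ until the support of $b_k$ first shrinks. This preserves $M$ and reduces $\sum_k|\operatorname{supp}b_k|$. After finitely many repetitions some $b_k$ is zero.

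\emph{Giving the empty topic one word.} Let topic $k$ be empty and fix a word $v$. Multiply column $v$ of all other slices by $1-t$, and put the removed mass in slice $k$. Slice $k$ has one nonzero column, so it contributes nothing to $J$. The contribution of another slice $l$ is
\[
\min_{\sigma}\sum_{v'}q_{\cdot v'l}\,\KL\big(q(\cdot\mid v',l)\,\|\,\sigma\big),
\]
where $\sigma$ ranges over distributions on documents. It does not increase when one of the weights $q_{\cdot v'l}$ decreases. So $J$ does not increase as $t$ goes from $0$ to $1$.

\emph{Induction.} Set aside this word and topic, and repeat on the remaining array. This is possible because the integer $\min\{DV,\omega(V)\}$ is strictly increasing in $V\ge1$. In the end each word has its own topic, and $K-V\ge1$ further topics are empty. Moving a word to an empty topic keeps $J=0$, and such moves lead to $q^*$.
\end{proof}

Let $q^*\in\cQ_n$ be the array from the lemma, with documents and words exchanged if $V>D$. Call two points of $\cQ_n$ adjacent if they differ by reassigning one token. By \eqref{eq:update}, the count chain moves to any given adjacent point with probability at least $cn^{-3}$.

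Every point of $\cQ(p)$ is within $O(1/n)$ of $\cQ_n$. Points of $\cQ_n$ at distance $O(1/n)$ are joined by $O(1)$ adjacent steps. Discretize the path in Lemma \ref{lem:path} and erase loops. This gives a simple path from each $q\in\cQ_n$ to $q^*$ on which $nJ\le nJ(q)+O(\log n)$. By \eqref{eq:ld}, each edge $(q',q'')$ of this path has $\pi(q')P(q',q'')\ge n^{-C}\pi(q)$. For $f\in\mathcal F$, Cauchy--Schwarz along the paths gives
\[
\Var_\pi f\le\sum_{q}\pi(q)\big(f(q)-f(q^*)\big)^2\le|\cQ_n|^2n^{C}\cE(f).
\]
Together with Lemma \ref{lem:basic}(iii), this proves $\trel\le n^C$. Lemma \ref{lem:basic}(i) and \eqref{eq:relmix} then bound $\tmix$. \qed

\subsection{Proof of Theorem \ref{thm:slow}}\label{app:slow}

\begin{lemma}\label{lem:bottleneck}
Let $p^0$ be a probability table, possibly with zeros, and let $u$ be a Lipschitz function on arrays. Suppose that $q^0,q^1\in\cQ(p^0)$ satisfy $u(q^0)<0<u(q^1)$, and that
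\[
J>J_0:=\max\{J(q^0),J(q^1)\}\quad\text{on }\cQ(p^0)\cap\{u=0\}.
\]
Then there is $\gamma>0$ such that, for all large $n$ and all $p$ in a fixed neighborhood of $p^0$, the function $f=\mathbf 1\{u(q)<0\}$ is nonconstant and satisfies $\Var_\pi f\ge e^{\gamma n}\cE(f)$.
\end{lemma}
\begin{proof}
By compactness, there is $\gamma>0$ such that $J\ge J_0+3\gamma$ on $\cQ(p)\cap\{|u|\le\gamma\}$ for all $p$ near $p^0$. Transfer $q^0,q^1$ to $\cQ(p)$ by keeping their conditional laws of $k$ given $(d,v)$, chosen arbitrarily where $p^0_{dv}=0$, and round to $\cQ_n$. For $p$ near $p^0$ and large $n$, this gives one point with $u<0$ and one with $u>0$, both with $J\le J_0+\gamma$. For large $n$, a step can change $f$ only from a state with $|u|\le\gamma$. By \eqref{eq:ld},
\[
\cE(f)\le\pi(|u|\le\gamma)\le n^Ce^{-2\gamma n}\min\{\pi(f=0),\pi(f=1)\}\le2n^Ce^{-2\gamma n}\Var_\pi f.\qedhere
\]
\end{proof}

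Every neighborhood of $p^0$ contains an open set of positive tables. It therefore suffices to verify the hypothesis with $u=\operatorname{dist}(\cdot,Z_1)-\epsilon$, for some $\epsilon>0$ and some set $Z_1$ invariant under relabeling. Assume $3\le V\le D$.

\paragraph{The case $K<V$.} Let $p^0$ be uniform on the cells $(1,1),\dots,(K+1,K+1)$. On $\cQ(p^0)$, the word equals the document, so $J$ is the difference of entropies $\mathsf H(d,k)-\mathsf H(k)$. Let $q^0$ put documents $1$ and $2$ in one topic and each of the documents $3,\dots,K+1$ in its own topic. Define $q^1$ in the same way, merging documents $1$ and $3$ instead. Then $J(q^0)=J(q^1)$, and $q^1$ is not a relabeling of $q^0$.

No topic of $q^0$ is empty, so $\mathsf H(k)$ is smooth near $q^0$. Moving a total mass $t$ into zero entries of $q^0$ therefore raises $J$ by at least $t\log(1/t)-O(t)$. So $q^0$ is a strict local minimum on $\cQ(p^0)$. Take $Z_1$ to be the set of its relabelings, and take $\epsilon$ small.

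\paragraph{The case $V\le K\le K_-$.} We use nonempty rectangles $\Omega_k=S_k\times T_k\subseteq[D]\times[V]$, for $k\in[K]$, with $|T_k|\ge2$ and the following property:
\begin{equation}\label{eq:sep}
\text{for all $k$, $d\in[D]$ and $v\in[V]$, neither $\{d\}\times T_k$ nor $S_k\times\{v\}$ lies in }\textstyle\bigcup_{l\ne k}\Omega_l.
\end{equation}

If $K\le D$, take $S_k=\{k\}$ and distinct sets $T_k$ of size $\lceil V/2\rceil$. These exist because $K\le\omega(V)$, and \eqref{eq:sep} holds because no $T_k$ contains another.

If $K>D$, then $K\le DV/(12\ell^2)$, and so $D\ge V>12\ell^2$. Draw all $S_k,T_k$ independently and uniformly among sets of size $\ell$. Fix $k$ and $d$. The number of $l\ne k$ with $d\in S_l$ is binomial with mean at most $V/(12\ell)$. The Chernoff bound $\Pr(Y\ge y)\le2^{-y}$, valid for $y\ge6\E Y$, shows that this number is below $V/(2\ell)$ except with probability at most $2^{-\ell}$. In that case the other rectangles cover less than half of row $d$. They then cover $\{d\}\times T_k$ with conditional probability at most $2^{-\ell}$. Columns are treated in the same way. Thus \eqref{eq:sep} fails with probability at most $2K(D+V)2^{-\ell}<1$, and the rectangles exist.

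Property \eqref{eq:sep} has two consequences. First, $\Omega_k$ is a maximal rectangle in $\bigcup_l\Omega_l$. Second, every row and every column of $\Omega_k$ contains a \emph{private} cell, one that lies in no other $\Omega_l$.

Let $q^0_k=\mathbf 1_{\Omega_k}/\sum_l|\Omega_l|$ and $p^0=\sum_kq^0_k$. Let $Z$ be the compact set of zeros of $J$ in $\cQ(p^0)$. The slices of any $q\in Z$ have rectangular supports. Let $Z_1\subseteq Z$ consist of the arrays whose slices have supports $\Omega_1,\dots,\Omega_K$ in some order.

The set $Z_1$ is open in $Z$: a small perturbation cannot shrink a support, and maximality prevents it from growing. It is also closed. Along a convergent sequence in $Z_1$, we may pass to a subsequence with a fixed order. The slice supported on $\Omega_k$ equals $p^0$ on the private cells. Its limit is thus supported on a subrectangle of $\Omega_k$ that meets every row and column, which must be $\Omega_k$.

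Since $K\ge V$, the array $q^1$ that gives each word its own topic belongs to $Z$. It is not in $Z_1$, because $|T_k|\ge2$. Take $\epsilon=\frac12\operatorname{dist}(Z_1,Z\setminus Z_1)>0$. Then $J>0=J(q^0)=J(q^1)$ on $\cQ(p^0)\cap\{u=0\}$, and Lemma \ref{lem:bottleneck} applies. \qed

\subsection{Proof of Proposition \ref{prop:sparse}}\label{app:sparse}

Let $r$ documents consist of $N$ copies of word $1$, and let the other $r$ consist of $N$ copies of word $2$. Let $a_k,b_k\in\{0,\dots,N\}^r$ be the counts of topic $k$ in the two groups, with sums $|a_k|,|b_k|$. They satisfy $\sum_ka_k=\sum_kb_k=N\mathbf 1$. By \eqref{eq:post}, a count array has unnormalized weight
\[
\prod_k\frac{|a_k|!\,|b_k|!}{(|a_k|+|b_k|+1)!}\le\prod_k\frac{2^{-\min\{|a_k|,|b_k|\}}}{1+\max\{|a_k|,|b_k|\}}.
\]
The arrays with $a_1=0$ and $b_1=N\mathbf 1$ have total weight at least $cN^{r(K-2)-K}=cN^{(r-1)(K-2)-2}$.

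Now consider arrays with $|a_1|=|b_1|$. Let $k$ maximize $|a_k|$ and let $k'$ maximize $|b_{k'}|$. Both maxima are at least $N/K$. The arrays for which $1,k,k'$ are not distinct have exponentially small total weight. For the others, fix $k,k'$ and note that $a_k$ and $b_{k'}$ are determined by the remaining counts.

The factor of topic $k$ is at most $(K/N)(2^{-|b_k|}+2^{-N/K})$, which sums to $O(1/N)$ over $b_k$. The same holds for topic $k'$. The factor of topic $1$ sums to $O(1)$. The factor of each remaining topic sums to $O(N^{r-1})$, since $r\ge2$. The total weight is therefore $O(N^{(r-1)(K-3)-2})$, and
\[
\pi(|a_1|=|b_1|)\le CN^{-(r-1)}.
\]
The function $f=\operatorname{sign}(|a_1|-|b_1|)$ has mean zero by symmetry, and its variance tends to one. A step can change $f$ only by entering or leaving $\{f=0\}$, so $\cE(f)\le\pi(f=0)\le CN^{-(r-1)}$. Since $n=2rN$, the claim follows. \qed

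\end{document}
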